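\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\trace}{\operatorname{\mathsf{trace}}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\sr}{\mathsf{sr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bSigma}{\mathbf{\Sigma}}

\newtheorem{example}[theorem]{Example}

\title{Sampling the Gram Matrix: An Elementary Proof of the Stable Rank Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gram matrix $\bA\bA^T$ can be estimated from randomly sampled columns
of $\bA$. The main theorem of Holodnak and Ipsen specifies, in terms of
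the stable rank of $\bA$, how many columns suffice for a prescribed
two-norm relative error. We give a short proof from first principles.
It uses no matrix concentration inequality, and neither Lieb's concavity
theorem nor the Golden--Thompson inequality. Their place is taken by the
differential inequality $0\leq g''\leq g'$ for a function of one real
variable. The proof retains the leading constant, and halves the argument
of the logarithm. We also show that a companion bound of Holodnak and
Ipsen, in terms of the rank, is false as stated, and prove a corrected
version.
\end{abstract}

\begin{AM}
68W20, 65C05, 60B20, 15A16, 65F35
\end{AM}

\section{Introduction}
How much matrix analysis does it take to prove that randomly sampled
columns of $\bA$ give a good estimate of $\bA\bA^T$? We show that it is
enough to differentiate the exponential series twice, and to diagonalize
a symmetric matrix.

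We recall the theorem to be proved (Section~\ref{s_mot}), summarize the
results (Section~\ref{s_over}), relate them to earlier work
(Section~\ref{s_lit}), and fix the notation (Section~\ref{s_not}).

\subsection{Motivation}\label{s_mot}
The Monte Carlo algorithm of Drineas, Kannan, and Mahoney \cite{DKM06}
estimates $\bA\bA^T$ by an average $\bX$ of $c$ rescaled outer products.
Suppose that each column $A_j$ is drawn with probability at least
$\beta\|A_j\|_2^2/\|\bA\|_F^2$. For $0<\epsilon\leq 1$ and $0<\delta<1$,
the main theorem of Holodnak and Ipsen \cite[Theorem 4.2]{HI15} states that
\begin{equation}\label{e_hi}
c\geq c_0(\epsilon)\>\sr(\bA)\>
\frac{\ln(4\,\sr(\bA)/\delta)}{\beta\,\epsilon^2},
\qquad c_0(\epsilon)\equiv 2+\frac{2\epsilon}{3},
\end{equation}
samples give $\|\bX-\bA\bA^T\|_2\leq\epsilon\,\|\bA\bA^T\|_2$ with
probability at least $1-\delta$. Here $\sr(\bA)$ is the stable rank.

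Their proof invokes a matrix Bernstein inequality with intrinsic
dimension, which in turn rests on Lieb's concavity theorem \cite{Lieb73}.
This machinery is built for indefinite summands. Outer products, however,
are positive semi-definite, and after scaling they satisfy
$\bY^2\preceq\bY$. If they are left uncentered, this relation turns a
routine estimate for a second derivative into a differential inequality
that can be integrated.

\subsection{Contributions and Overview}\label{s_over}
The results are stated in Sections \ref{s_trace}--\ref{s_lev} and proved
in Section~\ref{s_proofs}. The entire proof of the main theorem is in
Sections \ref{s_pdet}--\ref{s_pmain}.

\subsubsection{Trace bounds (Section~\ref{s_trace})}
Let $\bH$ be symmetric and $\bzero\preceq\bY\preceq\bI$.
\begin{itemize}
\item The function $g(s)=\trace e^{\bH+s\bY}$ satisfies
$0\leq g''\leq g'$. It therefore has an upper and a lower bound that are
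both affine in $\bY$ (Lemma~\ref{l_det}).
\item Together, the two bounds allow us to replace a random term
$\theta\bY$ in the exponent by the deterministic term
$(e^{\theta}-1)\,\E[\bY]$ (Lemma~\ref{l_rand}).
\end{itemize}

\subsubsection{Probabilistic bounds (Sections \ref{s_err}
and~\ref{s_lev})}
The trace bounds have three consequences for the algorithm.
\begin{itemize}
\item The sampling amount (\ref{e_hi}) suffices, even with $2\,\sr(\bA)$
in place of $4\,\sr(\bA)$, and for every $\epsilon>0$
(Theorem~\ref{t_main}).
\item According to \cite[Theorem 4.1]{HI15}, one may also put $\rk(\bA)$
in place of $4\,\sr(\bA)$. This is false in general
(Example~\ref{ex_rank}). It is true with $2\rk(\bA)$, and true with
$\rk(\bA)$ for one-sided errors (Corollary~\ref{c_rank}).
\item Sampling with leverage scores is a special case
(Corollary~\ref{c_lev}).
\end{itemize}

\subsection{Literature Review}\label{s_lit}
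We describe the existing proofs, and then the origins of the steps
in ours.

\subsubsection{Bounds without the matrix dimension}
The trace exponential method is due to Ahlswede and Winter \cite{AW02}.
They, and later Oliveira \cite{Oli10}, rely on the Golden--Thompson
inequality. Tropp \cite{Tro12} introduced the argument through Lieb's
theorem, which is still the one presented in the recent survey
\cite{Tro26a}. Hsu, Kakade, and Zhang \cite{HKZ12}, Minsker \cite{Min17},
and Tropp \cite[Chapter 7]{Tro15} adapted it so that an intrinsic
dimension replaces the matrix dimension.

The simplest earlier route to (\ref{e_hi}) that we know is through the
work of Martinez-Taboada and Ramdas \cite[Theorems 4.1 and 4.2]{MR26}.
They shorten the final step of Minsker's argument by means of the
hyperbolic cosine, but still need Lieb's theorem. Their results already
imply the factor $2\,\sr(\bA)$, so our contribution is the proof and not
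this constant. Table~\ref{t_lit} gives a summary.

\begin{table}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|}
\hline
Failure probability & Underlying tool & Reference\\
\hline
$(2c)^2\exp(-\mu\epsilon^2/(16+8\epsilon))$ & Golden--Thompson &
\cite[Lemma 1]{Oli10}\\
\hline
$4\,\sr(\bA)\exp(-\mu\epsilon^2/c_0(\epsilon))$ & Lieb &
\cite[Theorem 4.2]{HI15}\\
\hline
$2\,\sr(\bA)\exp(-\mu\epsilon^2/c_0(\epsilon))$ & Lieb &
\cite[Theorems 4.1, 4.2]{MR26}\\
\hline
$2\,\sr(\bA)\exp(-\mu\epsilon^2/c_0(\epsilon))$ & $0\leq g''\leq g'$ &
Theorem~\ref{t_main} below\\
\hline
\end{tabular}
\end{center}
\caption{Bounds on the probability that the two-norm relative error
exceeds $\epsilon$, with $\mu=\beta c/\sr(\bA)$. The first and third rows
are specializations of more general results.}
\label{t_lit}
\end{table}

\subsubsection{Proofs without Lieb's theorem or Golden--Thompson}
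The method of exchangeable pairs \cite{MJCFT14} gives a matrix Bernstein
inequality, and symmetrization \cite{Tro16} gives a bound on the expected
norm. These results contain the matrix dimension and larger constants,
so they do not imply (\ref{e_hi}). Tropp \cite{Tro26b} also controls
derivatives of the trace exponential and exchanges one summand at a time,
as we do. He compares with Gaussian matrices, and relies on Stahl's
theorem (the former BMV conjecture).

\subsubsection{Origins of the individual steps}
The statements of our two lemmas are known. The lower bound in
Lemma~\ref{l_det} is the classical convexity of the trace exponential.
The upper bound is a standard consequence of the Golden--Thompson
inequality in the analysis of matrix multiplicative weights
\cite{TRW05}. Lemma~\ref{l_rand} follows from Lieb's theorem, as in
Tropp's proof of the matrix Chernoff bound \cite[Section 5]{Tro12}.

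The estimate $g''(s)\leq\trace(\bY^2e^{\bH+s\bY})$ is also known, see
\cite{Nes07} and \cite[Section 7.2]{KL24} for estimates of this type.
Carrying a deterministic correction in the exponent is an idea of
Oliveira \cite[Lemma 2]{Oli10}. The chord bound that produces the stable
rank comes from \cite{Min17,Tro15}, and the final step with the
hyperbolic cosine is that of \cite{MR26}.

What we have not seen elsewhere is the way these steps are joined:
The second derivative estimate closes up to $0\leq g''\leq g'$, and the
two halves of this inequality alone yield Lemma~\ref{l_rand}, with no
loss in the constants.

\subsection{Notation}\label{s_not}
Throughout, $\bA\neq\bzero$ is a real $m\times n$ matrix of rank $k$,
with columns $A_1,\ldots,A_n$. In its thin singular value decomposition
$\bA=\bU\bSigma\bV^T$, the factors $\bU$ and $\bV$ have $k$ orthonormal
columns. The stable rank $\sr(\bA)\equiv\|\bA\|_F^2/\|\bA\|_2^2$ lies
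between $1$ and $k$. The columns of the identity $\bI$ are $e_j$.

For real symmetric matrices, $\bB\preceq\bH$ says that $\bH-\bB$ is
positive semi-definite, and $\lambda_{\max}(\bH)$ is the largest
eigenvalue. We write $e^{\bH}=\sum_{\ell\geq0}\bH^{\ell}/\ell!$ and
$\cosh(\bH)=(e^{\bH}+e^{-\bH})/2$. Expectation and probability are
$\E$ and $\Prob$.

\section{Bounds for the trace exponential}\label{s_trace}
We first perturb the exponent by one fixed matrix (Section~\ref{s_det}),
and then by a sum of random matrices (Section~\ref{s_rand}).

\subsection{Deterministic bounds}\label{s_det}
The change in the trace exponential lies between two multiples of the
same number.

\begin{lemma}\label{l_det}
Let $\bH$ and $\bY$ be real symmetric $m\times m$ matrices with
$\bzero\preceq\bY\preceq\bI$. For every real $\theta$,
$$\theta\>\trace(\bY e^{\bH})\;\leq\;
\trace e^{\bH+\theta\bY}-\trace e^{\bH}\;\leq\;
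(e^{\theta}-1)\>\trace(\bY e^{\bH}).$$
\end{lemma}

\begin{proof} See Section~\ref{s_pdet}. \end{proof}

\subsection{Bound in expectation}\label{s_rand}
The upper bound at $\theta$ equals the lower bound at $e^{\theta}-1$, and
is linear in $\bY$. We can thus take $\bY$ out of the exponent, average
it, and put the average back.

\begin{lemma}\label{l_rand}
Let $\bY_1,\ldots,\bY_c$ be independent random real symmetric $m\times m$
matrices with $\bzero\preceq\bY_j\preceq\bI$. Set
$\bM\equiv\sum_{j}\E[\bY_j]$ and $\bZ\equiv\sum_{j}\bY_j-\bM$.
For every real $\theta$,
$$\E\left[\trace e^{\theta\bZ}\right]\leq
\trace e^{(e^{\theta}-1-\theta)\,\bM}.$$
\end{lemma}

\begin{proof} See Section~\ref{s_prand}. \end{proof}

\section{The Monte Carlo algorithm}\label{s_alg}
The input consists of $\bA$, an integer $c\geq1$, and a probability
distribution $p_1,\ldots,p_n$ on the column indices. The algorithm
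\cite{DKM06} draws independent indices $t_1,\ldots,t_c$ from this
distribution, and returns
\begin{equation}\label{e_x}
\bX=\sum_{j=1}^c\frac{1}{c\,p_{t_j}}\>A_{t_j}A_{t_j}^T.
\end{equation}
Following \cite{DKM06,HI15}, we call the probabilities
\textit{nearly optimal}, with parameter $0<\beta\leq1$, if
\begin{equation}\label{e_p}
p_j\geq\beta\>\frac{\|A_j\|_2^2}{\|\bA\|_F^2},\qquad 1\leq j\leq n.
\end{equation}
The \textit{leverage score probabilities} are $p_j=\|\bV^Te_j\|_2^2/k$.

\section{Error bounds for nearly optimal probabilities}\label{s_err}
We state the main theorem (Section~\ref{s_main}), correct the bound in
terms of the rank (Section~\ref{s_rank}), and compare the proof with
earlier ones (Section~\ref{s_comp}).

\subsection{Stable rank bound}\label{s_main}
The following theorem contains \cite[Theorem 4.2]{HI15}, because
(\ref{e_hi}) implies (\ref{e_c}).

\begin{theorem}\label{t_main}
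Let $\bX$ be the estimate (\ref{e_x}), with probabilities that satisfy
(\ref{e_p}). For every $\epsilon>0$, and with
$c_0(\epsilon)=2+2\epsilon/3$,
\begin{equation}\label{e_tail}
\Prob\left[\frac{\|\bX-\bA\bA^T\|_2}{\|\bA\bA^T\|_2}\geq\epsilon\right]
\leq 2\,\sr(\bA)\>
\exp\left(-\frac{\beta\,c\,\epsilon^2}{c_0(\epsilon)\,\sr(\bA)}\right).
\end{equation}
In particular, for $0<\delta<1$, the relative error is at most $\epsilon$
with probability at least $1-\delta$ whenever
\begin{equation}\label{e_c}
c\geq c_0(\epsilon)\>\sr(\bA)\>
\frac{\ln(2\,\sr(\bA)/\delta)}{\beta\,\epsilon^2}.
\end{equation}
\end{theorem}

\begin{proof} See Section~\ref{s_pmain}. \end{proof}

For a given $c$, equality holds in (\ref{e_c}) when
$$\epsilon=\gamma+\sqrt{\gamma\,(6+\gamma)},\qquad
\gamma\equiv\sr(\bA)\>\frac{\ln(2\,\sr(\bA)/\delta)}{3\,\beta\,c}.$$
Hence Theorem~\ref{t_main} also contains the version
\cite[Theorem 7.8]{HI15} for a fixed number of samples.

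\subsection{Rank bound}\label{s_rank}
In \cite[Theorem 4.1]{HI15}, the logarithm in (\ref{e_hi}) is replaced by
$\ln(\rk(\bA)/\delta)$. The proof there quotes \cite[Theorem 1.4]{Tro12}
as a bound for the two-norm, although it bounds only the largest
eigenvalue. A factor of two is lost in this way, and the resulting
statement can fail.

\begin{example}\label{ex_rank}
Let $\bA=\begin{pmatrix}3&1\end{pmatrix}$ and $p_1=p_2=1/2$, so that
(\ref{e_p}) holds with $\beta=1/2$. For $\epsilon=3/4$ and $\delta=9/10$,
$$c_0(\epsilon)\>\sr(\bA)\>\frac{\ln(\rk(\bA)/\delta)}{\beta\,\epsilon^2}
=\frac{80}{9}\,\ln\frac{10}{9}<\frac{80}{81}.$$
Thus a single sample should give a relative error of at most $3/4$ with
probability at least $1/10$. But $\bA\bA^T=10$, while $\bX$ equals $18$
or $2$. The relative error is always $4/5$.
\end{example}

Here are two ways to repair the statement. They are what the argument in
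\cite{HI15} yields when \cite[Theorem 1.4]{Tro12} is applied in its
original form.

\begin{corollary}\label{c_rank}
In the setting of Theorem~\ref{t_main}, suppose that
$$c\geq c_0(\epsilon)\>\sr(\bA)\>
\frac{\ln(\rho/\delta)}{\beta\,\epsilon^2}.$$
\begin{enumerate}
\item If $\rho=2\rk(\bA)$, then
$\|\bX-\bA\bA^T\|_2\leq\epsilon\,\|\bA\bA^T\|_2$ with probability at
least $1-\delta$.
\item If $\rho=\rk(\bA)$, then for each fixed choice of sign,
$\lambda_{\max}(\pm(\bX-\bA\bA^T))\leq\epsilon\,\|\bA\bA^T\|_2$
with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}

\begin{proof} See Section~\ref{s_prank}. \end{proof}

Theorem~\ref{t_main} also proves the uncorrected statement whenever
$\rk(\bA)\geq2\,\sr(\bA)$. We do not decide whether that statement holds
for $2\leq\rk(\bA)<2\,\sr(\bA)$.

\subsection{Comparison}\label{s_comp}
Written out in full, a proof of (\ref{e_hi}) along the lines of
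\cite{HI15} or \cite{MR26} needs four ingredients to bound the expected
trace exponential:
\begin{itemize}
\item Lieb's concavity theorem;
\item the operator monotonicity of the logarithm;
\item a semi-definite bound for the moment generating function of a
centered random matrix;
\item bounds for the norm and the variance of the centered outer products.
\end{itemize}
Sections \ref{s_pdet} and~\ref{s_prand} replace all four. Non-commutativity
is dealt with in a single place, by the fact that the trapezoidal rule
overestimates the integral of $e^x$.

One could also derive the upper bound in Lemma~\ref{l_det} from the
Golden--Thompson inequality. The usual proof of the latter needs the Lie
product formula and an inequality for traces of matrix powers
\cite[Section 5]{Oli10}. The direct computation needs neither, and it
delivers the lower bound at the same time.

\section{Error bound for leverage score probabilities}\label{s_lev}
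Leverage score probabilities are nearly optimal with
$\beta=\sr(\bA)/\rk(\bA)$. This gives a counterpart of
\cite[Theorem 5.1]{HI15} that does not depend on the uncorrected rank
bound, and has $2\,\sr(\bA)$ instead of $\rk(\bA)$ in the logarithm.

\begin{corollary}\label{c_lev}
Let $\bX$ be the estimate (\ref{e_x}) with leverage score probabilities,
and let $\epsilon>0$ and $0<\delta<1$. If
$$c\geq c_0(\epsilon)\>\rk(\bA)\>
\frac{\ln(2\,\sr(\bA)/\delta)}{\epsilon^2},$$
then $\|\bX-\bA\bA^T\|_2\leq\epsilon\,\|\bA\bA^T\|_2$ with probability at
least $1-\delta$.
\end{corollary}

\begin{proof} See Section~\ref{s_plev}. \end{proof}

\section{Proofs}\label{s_proofs}
None of the results cited above is used in this section.

\subsection{Proof of Lemma~\ref{l_det}}\label{s_pdet}
Set $\bB\equiv\bH+s\bY$ and $g(s)\equiv\trace e^{\bB}$.

\paragraph{1. The derivatives}
The exponential series and its termwise derivatives converge uniformly
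for bounded $s$. The product rule and the cyclic invariance of the trace
therefore give
$$g'(s)=\trace(\bY e^{\bB}),\qquad
g''(s)=\sum_{\ell\geq1}\frac{1}{\ell!}\sum_{a=0}^{\ell-1}
\trace(\bY\,\bB^a\,\bY\,\bB^{\ell-1-a}).$$
Fix $s$, and evaluate the traces in an orthonormal basis in which $\bB$
is diagonal. Let $\lambda_i$ be the diagonal elements of $\bB$, and
$y_{ij}=y_{ji}$ the elements of $\bY$, in this basis. Then
$$g''(s)=\sum_{i,j}y_{ij}^2\sum_{\ell\geq1}\frac{1}{\ell!}
\sum_{a=0}^{\ell-1}\lambda_j^a\,\lambda_i^{\ell-1-a}
=\sum_{i,j}y_{ij}^2\>
\frac{e^{\lambda_i}-e^{\lambda_j}}{\lambda_i-\lambda_j},$$
where the quotient stands for $e^{\lambda_i}$ if $\lambda_i=\lambda_j$.

\paragraph{2. The differential inequality}
The quotient is the mean value of the convex function $e^x$ between
$\lambda_i$ and $\lambda_j$. It is thus positive, and at most
$(e^{\lambda_i}+e^{\lambda_j})/2$. The eigenvalues of $\bY$ lie in
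$[0,1]$, so $\bY^2\preceq\bY$, and in particular
$\sum_jy_{ij}^2=(\bY^2)_{ii}\leq y_{ii}$. By symmetry in $i$ and $j$,
$$0\leq g''(s)\leq\sum_{i,j}y_{ij}^2\,e^{\lambda_i}
\leq\sum_iy_{ii}\,e^{\lambda_i}=g'(s).$$

\paragraph{3. Integration}
It follows that $g'(s)$ is non-decreasing and $e^{-s}g'(s)$ is
non-increasing. Hence
$$g'(0)\leq g'(s)\leq e^s\,g'(0)\qquad\mbox{for }s\geq0,$$
and both inequalities are reversed for $s\leq0$. Integrating from $0$ to
$\theta$ gives, for either sign of $\theta$,
$$\theta\,g'(0)\leq g(\theta)-g(0)\leq(e^{\theta}-1)\,g'(0).$$
This is the claim, since $g'(0)=\trace(\bY e^{\bH})$.

\subsection{Proof of Lemma~\ref{l_rand}}\label{s_prand}
Let $\bH$ be a fixed symmetric matrix. Apply the upper bound of
Lemma~\ref{l_det} to $\bY_j$. Then apply the lower bound, with parameter
$e^{\theta}-1$, to $\E[\bY_j]$, which also lies between $\bzero$ and
$\bI$. This gives
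$$\E\left[\trace e^{\bH+\theta\bY_j}\right]
\leq\trace e^{\bH}+(e^{\theta}-1)\trace\left(\E[\bY_j]\,e^{\bH}\right)
\leq\trace e^{\bH+(e^{\theta}-1)\,\E[\bY_j]}.$$
For $j=1,\ldots,c$ in turn, use this inequality conditionally on
$$\bH=-\theta\,\bM+(e^{\theta}-1)\sum_{i<j}\E[\bY_i]
+\theta\sum_{i>j}\bY_i,$$
which is independent of $\bY_j$. Step $j$ replaces $\theta\bY_j$ in the
exponent by $(e^{\theta}-1)\,\E[\bY_j]$, and does not decrease the
expected trace. The exponent starts out as $\theta\bZ$ and ends up as
$(e^{\theta}-1-\theta)\,\bM$.

\subsection{Proof of Theorem~\ref{t_main}}\label{s_pmain}
Abbreviate $r\equiv\sr(\bA)$ and $\mu\equiv\beta c/r$.

\paragraph{1. Scaling}
The matrices
$$\bY_j\equiv\frac{\beta}{\|\bA\|_F^2\>p_{t_j}}\>A_{t_j}A_{t_j}^T,
\qquad 1\leq j\leq c,$$
are independent, and (\ref{e_p}) implies $\bzero\preceq\bY_j\preceq\bI$.
It also implies that only zero columns can have probability zero, so
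$\E[\bY_j]=\beta\,\bA\bA^T/\|\bA\|_F^2$. The matrices in
Lemma~\ref{l_rand} are
$$\bM=\mu\>\frac{\bA\bA^T}{\|\bA\bA^T\|_2},\qquad
\bZ=\mu\>\frac{\bX-\bA\bA^T}{\|\bA\bA^T\|_2}.$$
The eigenvalues of $\bM$ lie in $[0,\mu]$ and add up to $r\mu$. The event
in (\ref{e_tail}) is $\|\bZ\|_2\geq\epsilon\mu$.

\paragraph{2. Application of Lemma~\ref{l_rand}}
Set
$$\theta\equiv\frac{\epsilon}{1+\epsilon/3}\in(0,3),\qquad
u\equiv\frac{\theta\epsilon\mu}{2}
=\frac{\beta\,c\,\epsilon^2}{c_0(\epsilon)\,r}.$$
Since $\ell!\geq2\cdot3^{\ell-2}$ for $\ell\geq2$,
$$e^{\pm\theta}-1\mp\theta\leq\sum_{\ell\geq2}\frac{\theta^{\ell}}{\ell!}
\leq\frac{\theta^2/2}{1-\theta/3}=\frac{\theta\epsilon}{2}=\frac{u}{\mu}.$$
Convexity gives the chord bound
$e^{u\lambda/\mu}-1\leq(e^u-1)\,\lambda/\mu$ for $0\leq\lambda\leq\mu$.
Apply Lemma~\ref{l_rand} with $\pm\theta$, and sum the chord bound over
the eigenvalues $\lambda$ of $\bM$, to obtain
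\begin{equation}\label{e_mgf}
\E\left[\trace(e^{\pm\theta\bZ}-\bI)\right]
\leq\trace(e^{u\bM/\mu}-\bI)\leq r\,(e^u-1).
\end{equation}

\paragraph{3. Markov's inequality}
The eigenvalues of $\cosh(\theta\bZ)-\bI$ are non-negative, and one of
them is $\cosh(\theta\|\bZ\|_2)-1$. Averaging (\ref{e_mgf}) over the two
signs, and using $r\geq1$, gives
$$\E\left[\cosh(\theta\|\bZ\|_2)\right]\leq1+r\,(e^u-1)\leq r\,e^u.$$
Since $\theta\epsilon\mu=2u$, Markov's inequality yields
$$\Prob\left[\|\bZ\|_2\geq\epsilon\mu\right]
\leq\frac{r\,e^u}{\cosh(2u)}\leq2r\,e^{-u}.$$
This is (\ref{e_tail}), and (\ref{e_c}) is equivalent to
$2r\,e^{-u}\leq\delta$.

\subsection{Proof of Corollary~\ref{c_rank}}\label{s_prank}
The first part follows from Theorem~\ref{t_main} and
$\sr(\bA)\leq\rk(\bA)$.

For the second part, replace $\bA$ by the $k\times n$ matrix $\bU^T\bA$.
This preserves the column norms, the two-norm, and the non-zero
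eigenvalues of $\bX-\bA\bA^T$. The matrix $\bZ$ in Section~\ref{s_pmain}
is now $k\times k$, and (\ref{e_mgf}) gives
$$\E\left[e^{\theta\lambda_{\max}(\pm\bZ)}\right]\leq
\E\left[\trace e^{\pm\theta\bZ}\right]\leq k+r\,(e^u-1)\leq k\,e^u.$$
By Markov's inequality,
$\Prob[\lambda_{\max}(\pm\bZ)\geq\epsilon\mu]\leq k\,e^{-u}$. The
assumption on $c$ makes this at most $\delta$.

\subsection{Proof of Corollary~\ref{c_lev}}\label{s_plev}
From $A_j=\bU\bSigma\,\bV^Te_j$ we get
$\|A_j\|_2\leq\|\bA\|_2\,\|\bV^Te_j\|_2$. Hence
$$\frac{\|\bV^Te_j\|_2^2}{k}\geq\frac{\|A_j\|_2^2}{k\,\|\bA\|_2^2}
=\frac{\sr(\bA)}{k}\>\frac{\|A_j\|_2^2}{\|\bA\|_F^2},$$
and Theorem~\ref{t_main} applies with $\beta=\sr(\bA)/k$.

\end{document}
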